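\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Limsup}{Limsup}

\begin{document}

\title{Normal cones to sublevel sets of quasi-convex suprema\\ through subgradients at a single point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the normal cone to a sublevel set of the supremum of arbitrarily many locally Lipschitz quasi-convex functions on an Asplund space. The formula uses Fréchet subgradients of the individual data functions, all evaluated at one and the same nearby point, and needs no qualification condition. It comes from a multiplier rule at the nominal point: for almost every right-hand side, each solution of a program with a convex objective and finitely many such constraints satisfies the exact Karush--Kuhn--Tucker conditions with Fréchet subgradients. This rule, and a norm version of the formula for finite families, hold if and only if the space is Asplund. The results extend to continuous data once singular subgradients are admitted. Already in $\R^3$, these cannot be omitted from the formula under any modulus of continuity weaker than the Lipschitz one.
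\end{abstract}

\section{Introduction}

Optimality conditions for a system of inequalities $f_t(x)\le0$, $t\in T$, on a Banach space $X$ depend on a description of the normal cone to its solution set
\[
[f\le0]:=\{x\in X:f(x)\le0\},\qquad f:=\sup_{t\in T}f_t .
\]
For convex data, this cone can be recovered without qualification conditions from approximate subgradients at the nominal point \cite{CCH,HaSv} or from exact subgradients at nearby points \cite{CaTh}. For lower semicontinuous quasi-convex data on an Asplund space, Caro, Correa and Hantoute \cite[Theorem 13]{CCH} obtained the estimate
\begin{equation}\label{old}
\N_{[f\le0]}(x)\subset\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\{\R_+\partial f_t(y):\ y\in B_X(x,\varepsilon),\ f_t(y)\le\varepsilon,\ t\in T\},
\end{equation}
where $\partial$ is the Fréchet subdifferential. The convex hull in \eqref{old} mixes subgradients computed at different points $y$, whereas the Karush--Kuhn--Tucker (KKT) conditions combine subgradients at one point. We ask whether the points in \eqref{old} can be made to coincide, and how often the nominal point itself will do.

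Separate points are the rule in Fréchet calculus; see the multiplier rules in \cite{KrMe,NgTh} and the supremum rules in \cite{PP}, on which \eqref{old} rests. Those results do not involve quasi-convexity, and in their generality the points cannot be merged (Remark \ref{remnq}). Conditions at a single nearby point are known for smooth programs \cite{AHM,AMS}. Their nonsmooth versions in $\R^n$ use larger subdifferentials, of Clarke or limiting type, or a coderivative of the whole constraint mapping \cite{HSS,Me}. At the nominal point, Clarke \cite{Cl} proved that multipliers exist for almost every right-hand side, in terms of his generalized gradients, while the generic results of \cite{DIL,SpRo} require semi-algebraic or smooth data. Almost everywhere differentiability theorems for quasi-convex functions, such as those of \cite{Ra}, do not settle the question, because the solutions of a parametric program may all lie in the exceptional set.

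We answer both questions. For locally Lipschitz quasi-convex data on a reflexive space and an arbitrary index set, the first answer reads
\[
\N_{[f\le0]}(x)=\Limsup_{y\to x}\ \cone\bigcup_{t:\,f_t(y)>0}\partial f_t(y).
\]
A weak* version holds in every Asplund space (Theorem \ref{ext}), and so does a norm version for the strict sublevel set of a finite family (Theorem \ref{int}). The second answer is that, with finitely many constraints, the nominal point suffices for almost every right-hand side (Theorem \ref{gen}). Thus, for quasi-convex constraints and a convex objective, Clarke's generic rule holds with Fréchet subgradients. We also prove that Theorems \ref{gen} and \ref{int} characterize Asplund spaces, and that Lipschitz continuity is the exact threshold for the formula.

As in \cite{Cl}, we start from the almost everywhere differentiability of the monotone value function. The new step is to select, for each right-hand side, normals to the individual sublevel sets that form a dual solution. At a point of approximate continuity of this selection, the normals belonging to neighboring right-hand sides control each constraint function separately, and this turns them into Fréchet subgradients.

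Section \ref{sec2} fixes the notation and gives a selection lemma. The generic multiplier rule is proved in Section \ref{sec3}. Section \ref{sec4} contains the normal cone formulas and their application to infinite optimization. The assumptions are shown to be sharp in Section \ref{sec5}, and Section \ref{sec6} concludes.

\section{Notation and preliminaries}\label{sec2}

Throughout, $X$ is a real Banach space with dual $X^*$, and $\theta$ is the zero vector of any space. We write $B_X(x,r)$ for a closed ball, $B_{X^*}$ for the closed dual unit ball, $L^\perp$ for the annihilator of a subspace $L$, and $\cl$ and $\cl^{w^*}$ for the norm and weak* closures. The set of finite nonnegative combinations of elements of $A$ is $\cone A$, with $\cone\emptyset:=\{\theta\}$. For a set-valued mapping $F$ into $X^*$, the set $\Limsup_{y\to x}F(y)$ consists of the norm limits of sequences $v_k\in F(y_k)$ with $y_k\to x$. The indicator function of $A$ is $\mathrm I_A$, and $\N_A(x)$ is the normal cone of convex analysis. Inequalities in $\R^m$, strict or not, are understood in every coordinate, and $\one:=(1,\dots,1)$. ``Almost every'' refers to Lebesgue measure.

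The space $X$ is Asplund if each of its separable subspaces has a separable dual. Equivalently, every nonempty bounded subset of $X^*$ has nonempty relatively weak* open subsets of arbitrarily small diameter \cite[Section I.5]{DGZ}. Finite products of Asplund spaces are Asplund.

A function is quasi-convex if its sublevel sets are convex. The Fréchet subdifferential $\partial g(y)$ of a function $g$, finite at $y$, is the set of $y^*\in X^*$ such that
\[
g(y+h)\ge g(y)+\langle y^*,h\rangle-o(\|h\|).
\]
For convex $g$ it is the usual subdifferential. Let now $g:X\to\R$ and $g(y)\le r$. The pair $(y^*,-\lambda)$ is a Fréchet normal to $\epi g$ at $(y,r)$ if for every $\eta>0$ there is $\delta>0$ such that
\begin{equation}\label{normal}
\langle y^*,h\rangle-\lambda d\le\eta(\|h\|+|d|)\quad\text{whenever } g(y+h)\le r+d\text{ and }\|h\|+|d|\le\delta .
\end{equation}
For $\lambda\ge0$, we denote by $\lambda\circ\partial g(y)$ the set of $y^*$ with this property at $r=g(y)$. The elements of $0\circ\partial g(y)$ are called singular subgradients. We have
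\begin{equation}\label{lip}
\lambda\circ\partial g(y)=\lambda\,\partial g(y)\ \text{ if }\lambda>0,\qquad 0\circ\partial g(y)=\{\theta\}\ \text{ if $g$ is Lipschitz near }y .
\end{equation}
The first equality is standard \cite[Section 1.3]{Mor}. For the second, take $d=K\|h\|$ in \eqref{normal}, where $K$ is a Lipschitz constant. Taking $d=0$ instead, we see that every $y^*\in\lambda\circ\partial g(y)$ satisfies
\begin{equation}\label{desc}
\langle y^*,h\rangle\le0\quad\text{whenever } g(y+\tau h)\le g(y)\text{ for all }\tau\in[0,1].
\end{equation}
If $g$ is quasi-convex, this applies to $h=z-y$ for every $z$ with $g(z)\le g(y)$.

We shall use two published results.

\begin{prop}\label{known}
$(i)$ \textup{(Chabrillac--Crouzeix \cite{ChCr})} A function $\R^m\to\R$ that is monotone for the coordinatewise order is measurable and almost everywhere Fréchet differentiable.

$(ii)$ \textup{(Jayne--Rogers \cite{JaRo}; see also \cite[Section I.4]{DGZ})} Let $Y$ be an Asplund space. A weak* upper semicontinuous mapping from a metric space to the nonempty weak* compact subsets of $Y^*$ has a selection that is the pointwise norm limit of a sequence of norm-continuous mappings.
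\end{prop}

Applying $(i)$ to $\arctan\circ V$, we see that a nonincreasing function $V:\R^m\to[-\infty,+\infty]$ is measurable, and that it is finite near $c$ and differentiable at $c$ for almost every $c$ with $V(c)\in\R$. Statement $(ii)$ enters through the next lemma.

\begin{lem}\label{sel}
Let $Y$ be an Asplund space and let $D\subset\R^m$ be measurable. Let $M:D\rightrightarrows Y^*$ have nonempty values, a bounded range, and a closed graph in $D\times(Y^*,w^*)$. Then, for almost every $c\in D$, there is $a\in M(c)$ with the following property. For each $\eta\in(0,1)$ there is $\delta>0$ such that, whenever $0<s\le\delta$ and $e\in[-s,s]^m$, some $c'\in D$ and $a'\in M(c')$ satisfy
\begin{equation}\label{cube}
c+e<c'<c+e+\eta s\one,\qquad\|a'-a\|\le\eta .
\end{equation}
\end{lem}

\begin{proof}
The mapping $M$ is weak* upper semicontinuous with weak* compact values. The selection $a(\cdot)$ given by Proposition \ref{known}$(ii)$ is therefore norm-Borel and has a separable range. For each $k$, cover this range by countably many closed balls of radius $1/k$. Almost every $c\in D$ is a Lebesgue density point of the preimage of every one of these balls that contains $a(c)$. For such $c$ and every $\eta>0$, the set $\{c'\in D:\|a(c')-a(c)\|\le\eta\}$ has density one at $c$. The open cube in \eqref{cube} has volume $(\eta s)^m$ and lies in $c+[-2s,2s]^m$, so it meets this set for all small $s$, uniformly in $e$.
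\end{proof}

\section{Optimality conditions for almost every right-hand side}\label{sec3}

Given $f_0:X\to\R\cup\{+\infty\}$ and $f_1,\dots,f_m:X\to\R$, we consider the problems
\[
(\mathtt P_c)\qquad V(c):=\inf_{x\in C(c)}f_0(x),\qquad C(c):=\{x\in X:f_i(x)\le c_i,\ i=1,\dots,m\},
\]
where $c\in\R^m$. The value function $V$ is nonincreasing. The first main result involves no constraint qualification and no nondegeneracy condition on the subgradients.

\begin{theo}\label{gen}
Assume that $X$ is Asplund, $f_0$ is convex, and $f_1,\dots,f_m$ are continuous and quasi-convex. Then, for almost every $c$ with $V(c)\in\R$, the vector $\lambda:=-\nabla V(c)\in\R^m_+$ exists, and there are $a_1,\dots,a_m\in X^*$ such that every solution $x$ of $(\mathtt P_c)$ satisfies
\[
-\sum_{i=1}^ma_i\in\partial f_0(x),\qquad a_i\in\lambda_i\circ\partial f_i(x)\quad(i=1,\dots,m).
\]
Moreover, $\lambda_i=0$ and $a_i=\theta$ whenever $f_i(x)<c_i$.
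\end{theo}

\begin{proof}
Let $D_0$ be the set of points near which $V$ is finite and at which it is differentiable. It contains almost every point where $V$ is finite. It therefore suffices to prove the assertion almost everywhere in $D:=D_0\cap Q$, where $Q$ is a small open cube centered at an arbitrary $\bar c\in D_0$.

Choose $\tau>0$ such that $V$ is finite on $\bar c+[-2\tau,2\tau]^m$, and put $Q:=\bar c+(-\tau,\tau)^m$ and $\beta:=V(\bar c+\tau\one)$. Pick $x_0\in C(\bar c-2\tau\one)\cap\dom f_0$. By continuity, there is $\rho>0$ such that
\begin{equation}\label{slater}
V(c)\ge\beta\quad\text{and}\quad B_X(x_0,\rho)\subset[f_i<c_i],\qquad\text{for all }c\in Q\text{ and all }i .
\end{equation}
For $c\in D$, let $M(c)$ be the set of $a=(a_1,\dots,a_m)\in(X^*)^m$ such that
\begin{equation}\label{dual}
f_0(u)+\sum_{i=1}^m\langle a_i,u-z_i\rangle\ge V(c),\qquad\text{for all }u\in X\text{ and }z_i\in[f_i<c_i].
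\end{equation}
We check that Lemma \ref{sel} applies to $M$, with $Y=X^m$ under the maximum norm. Since the sets $[f_i<c_i]$ are convex, so is the function
\[
W(w):=\inf\{f_0(u):f_i(u+w_i)<c_i,\ i=1,\dots,m\},\qquad w\in X^m .
\]
By \eqref{slater}, $W\le f_0(x_0)$ near $\theta$, and clearly $W(\theta)\ge V(c)$. Hence $W$ is finite and continuous at $\theta$ and has a subgradient $a$ there. The subgradient inequality at $w_i=z_i-u$ gives \eqref{dual}, so $M(c)\ne\emptyset$. Next, taking $u=x_0$ and letting the $z_i$ range over $B_X(x_0,\rho)$ in \eqref{dual} yields
\[
\rho\sum_i\|a_i\|\le f_0(x_0)-\beta ,
\]
so $M$ has a bounded range. Finally, the graph of $M$ is closed, because $V$ is continuous on $D$ and the inequalities $f_i(z_i)<c_i$ survive small changes of $c$.

Fix $c\in D$ and $a\in M(c)$ as in Lemma \ref{sel}, and let $x$ solve $(\mathtt P_c)$. Taking $e=\theta$ in the lemma, we obtain $c^k>c$ and $a^k\in M(c^k)$ with $c^k\to c$ and $\|a^k-a\|\to0$. Inequality \eqref{dual} at $c^k$, with all $z_i=x$, gives in the limit
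\[
f_0(u)+\Big\langle\sum_ia_i,u-x\Big\rangle\ge V(c)=f_0(x),\qquad u\in X .
\]
Thus $-\sum_ia_i\in\partial f_0(x)$.

Now fix $i$ and $\eta\in(0,1)$. Take $\delta$ from Lemma \ref{sel}, small enough that
\[
|V(c')-V(c)+\langle\lambda,c'-c\rangle|\le\tfrac\eta2\|c'-c\|_\infty\quad\text{whenever }\|c'-c\|_\infty\le2\delta .
\]
Let $(h,d)\in X\times\R$ satisfy $f_i(x+h)\le c_i+d$ and $0<s:=\|h\|+|d|\le\delta$. Let $e$ have $i$th coordinate $d$ and all other coordinates zero, and choose $c'$ and $a'$ as in \eqref{cube}. Then $f_i(x+h)<c'_i$, and $f_j(x)<c_j'$ for $j\ne i$. So we may use \eqref{dual} at $c'$ with $u=x$, $z_i=x+h$, and $z_j=x$ for $j\neq i$. This gives
\[
\langle a_i',h\rangle\le V(c)-V(c')\le\langle\lambda,c'-c\rangle+\eta s\le\lambda_id+\eta s\Big(1+\sum_j\lambda_j\Big).
\]
Since $\|a_i'-a_i\|\le\eta$, we conclude that
\[
\langle a_i,h\rangle-\lambda_id\le\eta\Big(2+\sum_j\lambda_j\Big)(\|h\|+|d|).
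\]
As $\eta$ was arbitrary, $(a_i,-\lambda_i)$ is a Fréchet normal to $\epi f_i$ at $(x,c_i)$. If $f_i(x)=c_i$, this says that $a_i\in\lambda_i\circ\partial f_i(x)$. If $f_i(x)<c_i$, then $(x,c_i)$ is an interior point of $\epi f_i$, so $a_i=\theta$ and $\lambda_i=0$.
\end{proof}

For Lipschitz constraints, \eqref{lip} removes the singular subgradients.

\begin{cor}\label{kkt}
In Theorem \ref{gen}, suppose that $f_1,\dots,f_m$ are locally Lipschitz. Then, for almost every $c$ with $V(c)\in\R$, every solution $x$ of $(\mathtt P_c)$ satisfies
\[
\theta\in\partial f_0(x)+\sum_{i:\,\lambda_i>0}\lambda_i\,\partial f_i(x),\qquad\lambda_i(f_i(x)-c_i)=0\quad(i=1,\dots,m),
\]
with $\lambda=-\nabla V(c)$.
\end{cor}

\section{Normal cone to sublevel sets through a single nearby point}\label{sec4}

In this section, $f_t:X\to\R$, $t\in T\ne\emptyset$, are continuous quasi-convex functions and $f:=\sup_{t\in T}f_t$. For $x\in X$ and $\varepsilon>0$, let $\Lambda^\pm_\varepsilon(x)$ be the set of sums $v=\sum_{t\in S}y_t^*$, with $S\subset T$ finite and possibly empty, for which there are \emph{one} point $y\in B_X(x,\varepsilon)$ and numbers $\lambda_t\ge0$ such that
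\begin{equation}\label{Lam}
\begin{gathered}
y_t^*\in\lambda_t\circ\partial f_t(y)\quad\text{and}\quad0<\pm f_t(y)\le\varepsilon\qquad(t\in S),\\
\sum_{t\in S}\lambda_t|f_t(y)|\le\varepsilon,\qquad\langle v,y-x\rangle\le\varepsilon .
\end{gathered}
\end{equation}
For $\Lambda_\varepsilon^-(x)$ we also require $f(y)<0$. Both sets shrink as $\varepsilon$ decreases. When the data are locally Lipschitz, their elements are nonnegative combinations of ordinary Fréchet subgradients at $y$.

Theorem \ref{gen} is informative only when solutions exist for a set of right-hand sides of positive measure. The following lemma secures this with one convex perturbation. Its construction by a series is in the spirit of \cite{BoPr}.

\begin{lem}\label{att}
Let $T=\{1,\dots,m\}$, and let $g:X\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded below, with a bounded domain. Let $Q\subset\R^m$ be a bounded open cube such that $C(c)\cap\dom g\ne\emptyset$ for all $c\in Q$. Then, for each $\varepsilon>0$, there is a seminorm $p\le\varepsilon\|\cdot\|$ such that $g+p$ attains its minimum on $C(c)$ for almost every $c\in Q$.
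\end{lem}

\begin{proof}
Put $\varepsilon_k:=2^{-k}\varepsilon$, $E_0:=\{\theta\}$ and $p_0:=0$. We construct finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ and seminorms $p_k:=p_{k-1}+\varepsilon_k\dist(\cdot,E_k)$.

Given $E_{k-1}$ and $p_{k-1}$, let $V_k(c):=\inf_{C(c)}(g+p_{k-1})$, which is nonincreasing and finite on $Q$. Enumerate the rational points of $Q$ as $q_1,q_2,\dots$, and choose $u_n\in C(q_n)$ with $(g+p_{k-1})(u_n)<V_k(q_n)+\varepsilon_k/(2k)$. The measurable sets
\[
\{c\in Q:\ c\ge q_n,\ V_k(q_n)<V_k(c)+\varepsilon_k/(2k)\},\qquad n\ge1,
\]
cover the points of continuity of $V_k$ in $Q$, hence almost all of $Q$. Choose $N$ so that the union $A_k$ of the first $N$ of them covers $Q$ up to measure $2^{-k}$. Let $E_k$ be the span of $E_{k-1}$ and $u_1,\dots,u_N$.

The seminorm $p:=\lim_kp_k$ satisfies $p\le\varepsilon\|\cdot\|$, and $p=p_{k-1}$ on $E_k$. For $c\in A_k$ we therefore have
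\[
\inf_{C(c)}(g+p)\le V_k(c)+\varepsilon_k/k,\qquad g+p\ge V_k(c)+\varepsilon_k\dist(\cdot,E_k)\ \text{ on }C(c).
\]
So every minimizing sequence $(y_n)$ of $g+p$ on $C(c)$ satisfies $\limsup_n\dist(y_n,E_k)\le1/k$. By the Borel--Cantelli lemma, almost every $c\in Q$ lies in $A_k$ for all large $k$. For such $c$, the bounded sequence $(y_n)$ is totally bounded. Any of its cluster points is a minimizer.
\end{proof}

The next lemma is the common part of the two formulas. The sign is the same throughout its statement.

\begin{lem}\label{core}
Assume that $X$ is Asplund and $T=\{1,\dots,m\}$. Let $L\subset X$ be a closed subspace, $x^*\in X^*$, $\varepsilon,\delta>0$, $0<r\le\varepsilon/(1+\|x^*\|+2\varepsilon)$ and $Q:=\pm(0,\delta)^m$. Suppose that:

$(a)$ some $x_0\in L\cap\bigcap_{c\in Q}C(c)$ satisfies $(\|x^*\|+2\varepsilon)\|x_0\|<\varepsilon r/2$;

$(b)$ $\langle x^*,y\rangle\le\varepsilon r/2$ for all $c\in Q$ and $y\in C(c)\cap L\cap B_X(\theta,r)$.

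\noindent Then $x^*\in\Lambda^\pm_\varepsilon(\theta)+2\varepsilon B_{X^*}+L^\perp$.
\end{lem}

\begin{proof}
By $(a)$, $\|x_0\|<r$. So Lemma \ref{att} applies to
\[
g:=\varepsilon\|\cdot\|-\langle x^*,\cdot\rangle+\mathrm I_{L\cap B_X(\theta,r)}
\]
and provides a seminorm $p\le\varepsilon\|\cdot\|$. Consider $(\mathtt P_c)$ with $f_0:=g+p$. Its value function $V$ is bounded on $Q$. For almost every $c\in Q$, the problem has a solution and the conclusion of Theorem \ref{gen} holds, with $\lambda(c)=-\nabla V(c)$.

We first select $c$. For $0<2s<\min\{\delta,\varepsilon\}$, the oscillation of $V$ on $Q_s:=\pm[s,2s]^m$ is $\kappa(s):=|V(\pm s\one)-V(\pm2s\one)|$. It tends to $0$ with $s$, since $V$ is bounded and monotone. Fubini's theorem and monotonicity in each variable give $\int_{Q_s}\lambda_i(c)\,dc\le s^{m-1}\kappa(s)$. Hence the mean of $\sum_i\lambda_i(c)|c_i|$ over $Q_s$ is at most $2m\kappa(s)$. We can thus find $c\in Q$ with
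\begin{equation}\label{comp}
\max_i|c_i|\le\varepsilon,\qquad\sum_i\lambda_i(c)|c_i|\le\varepsilon,
\end{equation}
for which $(\mathtt P_c)$ has a solution $y$ and there are $a_1,\dots,a_m$ as in Theorem \ref{gen}.

By $(a)$ and $(b)$,
\[
\varepsilon\|y\|\le f_0(y)+\langle x^*,y\rangle\le f_0(x_0)+\varepsilon r/2<\varepsilon r .
\]
So $\|y\|<r\le\varepsilon$, and the Moreau--Rockafellar theorem shows that $v:=\sum_ia_i$ satisfies
\[
-v\in\partial f_0(y)\subset-x^*+2\varepsilon B_{X^*}+L^\perp .
\]
Since $y\in L$, this also gives $\langle v,y\rangle\le(\|x^*\|+2\varepsilon)r\le\varepsilon$. Only the indices with $f_i(y)=c_i$ contribute to $v$, so the other conditions in \eqref{Lam} follow from \eqref{comp}. In the case of the minus sign, $f(y)\le\max_ic_i<0$. Thus $v\in\Lambda^\pm_\varepsilon(\theta)$.
\end{proof}

We now give the normal cone formula for an arbitrary family. In contrast to \eqref{old}, no convex hull is taken over the nearby points.

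\begin{theo}\label{ext}
Assume that $X$ is Asplund. Then, for every $x\in[f\le0]$,
\[
\N_{[f\le0]}(x)=\bigcap_{\varepsilon>0}\cl^{w^*}\Lambda^+_\varepsilon(x).
\]
If $X$ is reflexive, the weak* closure can be replaced by the norm closure.
\end{theo}

\begin{proof}
Let $v\in\Lambda_\varepsilon^+(x)$, with $S$ and $y$ as in \eqref{Lam}, and let $z\in[f\le0]$. As $f_t(z)<f_t(y)$ for $t\in S$, relation \eqref{desc} gives $\langle v,z-y\rangle\le0$. Hence $\langle v,z-x\rangle\le\varepsilon$. This inequality passes to the weak* closure, which proves ``$\supset$''.

Conversely, assume without loss of generality that $x=\theta$, and take $x^*\in\N_{[f\le0]}(\theta)$. Fix $\varepsilon>0$, a number $r$ as in Lemma \ref{core}, and a reflexive closed subspace $L\subset X$. The set
\[
K:=\{y\in L\cap B_X(\theta,r):\langle x^*,y\rangle\ge\varepsilon r/2\}
\]
is weakly compact. It is disjoint from $[f\le0]$, which is the intersection of the weakly closed sets $[f_t\le\delta]$, $t\in T$, $\delta>0$. So there are a nonempty finite set $S\subset T$ and $\delta>0$ such that $K\cap\bigcap_{t\in S}[f_t\le\delta]=\emptyset$. Lemma \ref{core} applies to the family $\{f_t:t\in S\}$, with the plus sign and $x_0=\theta$, and yields
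\[
x^*\in\Lambda_\varepsilon^+(\theta)+2\varepsilon B_{X^*}+L^\perp .
\]
Every weak* neighborhood of $\theta$ contains $2\varepsilon B_{X^*}+L^\perp$ for some finite-dimensional $L$ and all small $\varepsilon$. Since $\Lambda^+_\varepsilon(\theta)$ shrinks as $\varepsilon$ decreases, the inclusion ``$\subset$'' follows. If $X$ is reflexive, we take $L=X$ and obtain the norm closure.
\end{proof}

\begin{rem}
$(i)$ A common point cannot be expected for the extended-valued data allowed in \eqref{old}. For the indicator functions of two externally tangent discs in $\R^2$, the normal cone at the contact point $x$ is the whole plane, while $\Limsup_{y\to x}\cone(\partial f_1(y)\cup\partial f_2(y))$ is a line.

$(ii)$ The weak* closure is needed in every nonreflexive space. Take $x^{**}\in X^{**}\setminus X$, and let the $f_t$ be the elements of its kernel. Then $[f\le0]=\{\theta\}$, whereas every $\Lambda_\varepsilon^+(\theta)$ lies in this norm-closed hyperplane.
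\end{rem}

For finite families, an approach from inside gives the norm closure in every Asplund space. It describes the normal cone to $\cl[f<0]$, which is treated for convex data in \cite[Corollary 6]{CCH}.

\begin{theo}\label{int}
Assume that $X$ is Asplund and $T$ is finite. Then, for every $x\in\cl[f<0]$,
\[
\N_{\cl[f<0]}(x)=\bigcap_{\varepsilon>0}\cl\Lambda^-_\varepsilon(x).
\]
\end{theo}

\begin{proof}
Let $z\in[f<0]$, $0<\varepsilon<-f(z)$ and $v\in\Lambda_\varepsilon^-(x)$. In the notation of \eqref{Lam}, $f_t(z)<-\varepsilon\le f_t(y)$ for $t\in S$. As before, $\langle v,z-x\rangle\le\varepsilon$, and ``$\supset$'' follows.

Conversely, let $x=\theta$ and $x^*\in\N_{\cl[f<0]}(\theta)$, and fix $\varepsilon$ and $r$ as in Lemma \ref{core}. Choose $x_0\in[f<0]$ with $(\|x^*\|+2\varepsilon)\|x_0\|<\varepsilon r/2$. Take $L=X$, $\delta:=-f(x_0)$ and the minus sign. Then $(a)$ holds, and so does $(b)$, since $C(c)\subset[f<0]$ for $c\in Q$. Hence $x^*\in\Lambda^-_\varepsilon(\theta)+2\varepsilon B_{X^*}$ for all $\varepsilon>0$.
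\end{proof}

For Lipschitz data the two theorems take a simple form.

\begin{cor}\label{limsup}
Suppose that each $f_t$ is locally Lipschitz.

$(i)$ If $X$ is reflexive and $x\in[f\le0]$, then
\[
\N_{[f\le0]}(x)=\Limsup_{y\to x}\ \cone\bigcup_{t:\,f_t(y)>0}\partial f_t(y).
\]

$(ii)$ If $X$ is Asplund, $T$ is finite and $x\in\cl[f<0]$, then
\begin{equation}\label{inner}
\N_{\cl[f<0]}(x)=\Limsup_{y\to x,\ f(y)<0}\ \cone\bigcup_{t:\,f_t(x)=0}\partial f_t(y).
\end{equation}
\end{cor}

\begin{proof}
The inclusions ``$\subset$'' follow from \eqref{lip} and Theorems \ref{ext} and \ref{int}. In $(ii)$, note that an index with $f_t(x)<0$ cannot occur in \eqref{Lam} when $\varepsilon$ is small. Conversely, let $y_k\to x$, and let $v_k$ belong to the cone at $y_k$ and converge in norm to $v$. Take $z\in[f\le0]$ in case $(i)$ and $z\in[f<0]$ in case $(ii)$. By \eqref{desc}, $\langle v_k,z-y_k\rangle\le0$ for large $k$. Hence $\langle v,z-x\rangle\le0$.
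\end{proof}

We apply these results to the infinite program
\[
(\mathtt P)\qquad\inf_{f_t(x)\le0,\ t\in T}f_0(x),
\]
where $f_0:X\to\R\cup\{+\infty\}$ is convex and is finite and continuous at some feasible point. A necessary condition based on \eqref{old} is given in \cite[Theorem 14]{CCH}. The condition below is necessary and sufficient, and it includes the approximate complementarity introduced for smooth programs in \cite{AMS}.

\begin{cor}
Assume that $X$ is Asplund. A feasible point $x\in\dom f_0$ solves $(\mathtt P)$ if and only if
\[
\theta\in\partial f_0(x)+\bigcap_{\varepsilon>0}\cl^{w^*}\Lambda_\varepsilon^+(x).
\]
Suppose, in addition, that $X$ is reflexive and the $f_t$ are locally Lipschitz. Then $x$ is a solution if and only if there are $x_0^*\in\partial f_0(x)$, points $y_k\to x$, finite sets $S_k\subset\{t\in T:f_t(y_k)>0\}$, numbers $\lambda_{k,t}>0$ and $y_{k,t}^*\in\partial f_t(y_k)$ such that
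\[
\Big\|x_0^*+\sum_{t\in S_k}\lambda_{k,t}\,y^*_{k,t}\Big\|\to0,\qquad\sum_{t\in S_k}\lambda_{k,t}f_t(y_k)\to0 .
\]
\end{cor}

\begin{proof}
By the Moreau--Rockafellar theorem, $x$ is optimal exactly when $\theta\in\partial f_0(x)+\N_{[f\le0]}(x)$. Theorem \ref{ext} gives the first assertion and the necessity in the second. The sufficiency follows from Corollary \ref{limsup}$(i)$.
\end{proof}

\section{Sharpness of the assumptions}\label{sec5}

The counterexamples below share one mechanism. A convex constraint forces the common point onto a ridge, along which the other constraint has no nonzero Fréchet subgradient. Let $Z\ne\{\theta\}$ be a Banach space, and give $\R\times\R\times Z$ the norm $\|(u,z,w)\|:=|u|+|z|+\|w\|$.

\begin{lem}\label{ridge}
Let $g:\R\times Z\to\R$ be continuous and satisfy the following conditions:

$(a)$ $g(u-\|h\|/2,w+h)\le g(u,w)$ for all $u\in\R$ and $w,h\in Z$;

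$(b)$ $g(u,\theta)$ has the sign of $u$;

$(c)$ $b\le0$ whenever $u\in\R$ and $(b,b^*)\in\partial g(u,\theta)$.

\noindent Put $f_1(u,z,w):=g(u,w)$, $f_2(u,z,w):=z+\|w\|$, $f:=\max\{f_1,f_2\}$ and $x^*:=(1,1,\theta)$. Then $\theta\in\cl[f<0]$, $x^*\le0$ on $[f\le0]$, and
\[
\dist\big(x^*,\cone(\partial f_1(y)\cup\partial f_2(y))\big)\ge1/5\qquad\text{for all }y\in\R\times\R\times Z .
\]
\end{lem}

\begin{proof}
The points $(-s,-s,\theta)$, $s>0$, lie in $[f<0]$. If $f(u,z,w)\le0$, then $(a)$ gives $g(u-\|w\|/2,\theta)\le0$, so $u\le\|w\|/2$ by $(b)$. Since also $z\le-\|w\|$, we get $u+z\le0$.

By $(a)$ and \eqref{desc}, every Fréchet subgradient $(b,b^*)$ of $g$ satisfies $\|b^*\|\le b/2$. An element of the cone at $y=(u,z,w)$ therefore has the form $(\beta,0,\xi_1)+(0,\mu,\xi_2)$ with $\|\xi_1\|\le\beta/2$. Let $d$ be its distance to $x^*$ in the dual (maximum) norm. If $w=\theta$, then $\beta\le0$ by $(c)$, and $d\ge1$. If $w\ne\theta$, then $\|\xi_2\|=\mu$, and
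\[
d\ge\|\xi_1+\xi_2\|\ge\mu-\beta/2\ge(1-d)-(1+d)/2 .
\]
This gives $d\ge1/5$.
\end{proof}

\begin{rem}\label{remnq}
The lemma applies to $g(u,w):=u-|w|/2$ on $\R^2$. So, without quasi-convexity, no single-point description of Fréchet normals is possible, even for two piecewise linear functions on $\R^3$.
\end{rem}

To obtain quasi-convex examples, take any mapping $a:\R\to\frac12B_{Z^*}$ and set
\begin{equation}\label{psi}
\psi(u,w):=\sup_{t\in\R}\ \min\{t,\ 2u+2\langle a(t),w\rangle-t\}.
\end{equation}
Each term is a nondecreasing $2$-Lipschitz function of $u+\langle a(t),w\rangle$, and it is bounded above by this quantity. Hence $\psi$ is finite, $2$-Lipschitz and quasi-convex, it satisfies condition $(a)$ of Lemma \ref{ridge}, and $\psi(u,\theta)=u$. The terms with $|t-u|\ge2\|w\|$ are at most $u-\|w\|$, so
\begin{equation}\label{loc}
\psi(u,w)\le u+\sup\{\langle a(t),w\rangle:|t-u|<2\|w\|\},\qquad w\ne\theta .
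\end{equation}

We first show that the Asplund property is necessary. The classical characterization of Asplund spaces by Fréchet subdifferentiability (see \cite{Fa}) draws its counterexamples from concave functions. Here we need a quasi-convex one, which we build from a dyadic tree in the manner of Stegall \cite{St}.

\begin{theo}\label{asp}
The following statements are equivalent for a Banach space $X$.

$(i)$ $X$ is Asplund.

$(ii)$ Whenever $f_0$ is Lipschitz and convex and $f_1$ is Lipschitz and quasi-convex on $X$, for almost every $c\in\R$ each solution $x$ of $(\mathtt P_c)$ satisfies $\theta\in\partial f_0(x)+\cone\partial f_1(x)$.

$(iii)$ Formula \eqref{inner} holds for every pair of Lipschitz quasi-convex functions on $X$ and every $x\in\cl[f<0]$.
\end{theo}

\begin{proof}
Corollaries \ref{kkt} and \ref{limsup} show that $(i)$ implies $(ii)$ and $(iii)$. Suppose that $X$ is not Asplund. Up to isomorphism, $X=\R\times\R\times Z$, where $Z$ is not Asplund. So there are $\gamma>0$ and a nonempty set $A\subset\frac12B_{Z^*}$ whose nonempty relatively weak* open subsets all have diameter greater than $\gamma$.

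To each half-open dyadic interval $I$ of length at most one we assign such a subset $U_I$, starting with $U_I:=A$ for the intervals of length one. Let $I^-$ and $I^+$ be the halves of $I$. Given $U_I$, there are a unit vector $w_I\in Z$ and $\alpha_I\in\R$ for which both sets
\[
U_{I^-}:=\{w^*\in U_I:\langle w^*,w_I\rangle>\alpha_I+\gamma\},\qquad U_{I^+}:=\{w^*\in U_I:\langle w^*,w_I\rangle<\alpha_I\}
\]
are nonempty. By weak* compactness, we can pick $a(t)\in\bigcap_{I\ni t}\cl^{w^*}U_I$ for each $t\in\R$. Define $\psi$ by \eqref{psi}.

We claim that $\partial\psi(u,\theta)=\emptyset$ for every $u$. Let $I\ni u$ have length $\ell$, let $m^\pm$ be the midpoint of $I^\pm$, and put $\rho:=\ell/8$. By \eqref{loc},
\[
\psi(m^-,-\rho w_I)\le m^--\rho(\alpha_I+\gamma),\qquad\psi(m^+,\rho w_I)\le m^++\rho\alpha_I .
\]
The sum of these two values is thus at most $m^-+m^+-\gamma\ell/8$. On the other hand, a subgradient at $(u,\theta)$ must have the form $(1,b^*)$, since $\psi(\cdot,\theta)$ is the identity. Adding the subgradient inequalities at the two points shows that the same sum is at least $m^-+m^+-o(\ell)$. Letting $\ell\to0$ gives a contradiction, and the claim follows.

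Lemma \ref{ridge} now applies to $g=\psi$ and shows that $(iii)$ fails at $x=\theta$. To refute $(ii)$, take $f_1(u,z,w):=\psi(u,w)$ and $f_0(u,z,w):=-u+|z|+\|w\|$. If $f_1(u,z,w)\le c$, then $u-\|w\|/2\le c$, so
\[
f_0(u,z,w)\ge-c+|z|+\|w\|/2 .
\]
Hence $x=(c,0,\theta)$ solves $(\mathtt P_c)$ for every $c\in\R$. But $\partial f_1(x)=\emptyset$, and $\theta\notin\partial f_0(x)$ because $f_0$ is unbounded below.
\end{proof}

Finally, the singular subgradients in Theorems \ref{ext} and \ref{int} become indispensable as soon as Lipschitz continuity is weakened, for instance to Hölder continuity of any order less than one.

\begin{theo}\label{mod}
Let $\dim X\ge3$. Let $\omega:\R_+\to\R_+$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r\to+\infty$ as $r\downarrow0$. Then there are a quasi-convex function $f_1$ with $|f_1(y)-f_1(y')|\le\omega(\|y-y'\|)$ for all $y,y'\in X$, and a Lipschitz convex function $f_2$, such that $f:=\max\{f_1,f_2\}$ satisfies $\theta\in\cl[f<0]$ and
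\[
\N_{[f\le0]}(\theta)\not\subset\cl^{w^*}\bigcup_{y\in X}\cone\big(\partial f_1(y)\cup\partial f_2(y)\big).
\]
\end{theo}

\begin{proof}
It suffices to treat $X=\R^3$, and then compose with a continuous projection onto a three-dimensional subspace. Constant factors in the modulus are removed by rescaling $f_1$. We may therefore assume that $\omega(1)=1$, and it is enough to find a quasi-convex function $g$ on $\R^2$, with modulus $8\omega$, that satisfies the conditions of Lemma \ref{ridge}.

Choose $r_n\in(0,1]$ with $\omega(r_n)=2^{-n}$, and put $\ell_n:=(1+2^{-n})r_n$ for $n\ge0$. Since $2^nr_n=r_n/\omega(r_n)$ is nonincreasing and tends to $0$, the sequence $2^n\ell_n$ decreases strictly to $0$. Let $K$ be the symmetric Cantor set whose $n$th generation consists of $2^n$ closed intervals of length $\ell_n$. Let $\varphi$ be the distribution function of the measure that gives each of them mass $2^{-n}$. After translating $K$ and subtracting a constant from $\varphi$, we may assume that $0$ is a point of $K$ that is not an endpoint of any of these intervals, and that $\varphi(0)=0$. Then $\varphi(u)$ has the sign of $u$.

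An interval of length $r\in[\ell_{n+1},\ell_n)$ meets at most two intervals of generation $n$, so its mass is at most $2^{1-n}\le4\omega(r)$. The bound $4\omega(r)$ is trivial for $r\ge\ell_0$. Thus $\varphi$ has modulus $4\omega$.

Let $u_1,u_2,\dots$ enumerate, without repetition, the left endpoints of the intervals of all generations. We have
\begin{equation}\label{cantor}
\partial\varphi(u)\subset\{0\}\qquad\text{if }u\notin\{u_1,u_2,\dots\}.
\end{equation}
This is clear if $u\notin K$. Otherwise, for infinitely many $n$, the point $u$ lies in the right child of its interval $[q,q+\ell_n]$ of generation $n$. Then $(\varphi(u)-\varphi(q))/(u-q)\ge2^{-n-1}/\ell_n\to+\infty$, and $\partial\varphi(u)=\emptyset$.

It remains to destroy the nonzero subgradients at the countably many points $(u_j,0)$. Choose positive sequences tending to $0$ with
\[
2\rho_{k+1}<\tau_k<\rho_k,\qquad\omega(\tau_k)\le\rho_k/k .
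\]
Let $\chi:\R\to[-1,1]$ be continuous except at $0$ and equal to $(-1)^k$ on $[\tau_k,2\rho_k]$ for each $k$. Put
\[
a(t):=\sum_{j\ge1}4^{-j}\chi(t-u_j)\in[-\tfrac13,\tfrac13],
\]
define $\psi$ by \eqref{psi} with $Z=\R$, and set $g:=\varphi\circ\psi$. This function is quasi-convex, has modulus $8\omega$, and satisfies $(a)$ and $(b)$ of Lemma \ref{ridge}. As $g(\cdot,0)=\varphi$, relation \eqref{cantor} gives $(c)$ except possibly at the points $u_j$.

Fix $j$, put $\delta:=4^{-j}$, and let $(b,b^*)\in\partial g(u_j,0)$. The function $a-\delta\chi(\cdot-u_j)$ is continuous at $u_j$; let $\alpha\in[-\frac13,\frac13]$ be its value there. For large $k$ and $\sigma:=(-1)^k$, we have $\sigma(a(t)-\alpha)\ge\delta/2$ on $J_k:=[u_j+\tau_k,u_j+2\rho_k]$. Put
\[
s:=(\sigma\alpha+\delta/2)\rho_k,\qquad w:=-\sigma\rho_k .
\]
Then $s+a(t)w\le0$ for $t\in J_k$, and $s+a(t)w\le\rho_k$ for all $t$. In the supremum defining $\psi(u_j+s,w)$, the terms with $t\ge u_j+\tau_k$ are therefore at most $u_j$, and the remaining terms are at most $u_j+\tau_k$. Consequently,
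\[
g(u_j+s,w)-g(u_j,0)\le4\omega(\tau_k)=o(\rho_k).
\]
The subgradient inequality gives $bs+b^*w\le o(\rho_k)$. Dividing by $\rho_k$ and passing to the limit along even and along odd $k$, we obtain
\[
b(\alpha+\delta/2)-b^*\le0,\qquad b(-\alpha+\delta/2)+b^*\le0 .
\]
Adding these inequalities yields $b\le0$. So $(c)$ holds, and Lemma \ref{ridge} completes the proof.
\end{proof}

\section{Conclusion}\label{sec6}

For locally Lipschitz quasi-convex data on an Asplund space, the Fréchet subgradients that generate the normal cone to a sublevel set can all be taken at one nearby point. In programs with finitely many constraints, the solution itself can be used for almost every right-hand side. The formula fails without quasi-convexity, and it needs singular subgradients under any weaker modulus of continuity. The generic rule and the norm formula fail in every non-Asplund space.

Two cases are not decided here. Theorem \ref{asp} concerns the norm topology, and we do not know whether the weak* formula of Theorem \ref{ext} also forces the Asplund property. We also do not know whether Theorem \ref{mod} has a counterpart in dimension two.

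\end{document}
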